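\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\allowdisplaybreaks

\title{When Is Nesterov Acceleration Optimal for Separable
  Equality-Constrained Convex Optimization? Tight Query Bounds for
  Deterministic Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
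\maketitle

\begin{abstract}
  We determine, up to absolute constants, how many queries a
  deterministic method needs to minimize a separable convex function of
  $n$ scalar variables with $L$-Lipschitz gradient under known linear
  equality constraints. A query reveals the values and derivatives of
  all the terms at one point, and other computation is free. For initial
  distance $R$ and accuracy $\delta LR^2$, with $\delta$ below an
  absolute constant, the answer is the smaller of $\delta^{-1/2}$ and
  $\ln(n/\delta)/\ln(2+\ln n/\ln(1/\delta))$. Srivastava and Cort\'es
  obtain the rate $1/k^2$ after $k$ queries by applying Nesterov's
  method to an exact penalty function from a feasible point. In our
  model, this rate is optimal if $n\ge k^{Ck}$, for an absolute constant
  $C$, and can be improved to $\exp(-\Omega(\sqrt k))$ if
  $n\le k^{k/4}$. The main step is the lower bound. Separable quadratics
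  are solved with one query, so we build instances that hide information
  in the order of magnitude of the coordinates of the minimizer.
\end{abstract}

\section{Introduction}

Resource allocation, power dispatch, and network flow problems ask to
minimize a sum of univariate convex costs under linear equality
constraints $Ax=b$. Srivastava and Cort\'es~\cite{SC21} solve
equality-constrained convex problems at the rate $1/k^2$ by running
Nesterov's method on a continuously differentiable exact penalty
function. They single out separable objectives for distributed
implementation and use one in their experiments. Each step of their
algorithm uses the gradient and the Hessian of the objective, as well as
$(AA^\top)^{-1}$. This paper asks how far the rate can be improved on
separable objectives by methods that have this much information.

\emph{Literature review:} The accelerated gradient method~\cite{N83} is
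optimal for smooth convex minimization once the dimension is
proportional to the number of iterations~\cite{NY83,N18}. These lower
bounds, and their analogues for second-order methods~\cite{ASS19}, use
objectives that couple many variables. For linear constraints, the lower
bounds in~\cite{OX21,SCKR22,YNRG26} concern methods that access the
constraint matrix through matrix-vector products. In particular, the
tight bounds of~\cite{SCKR22} use objectives that separate into
high-dimensional blocks. None of these results covers univariate terms
together with a fully known matrix. For that setting, we know of no
earlier lower bound, in terms of the objective value, beyond the
logarithmic one inherited from dimension one.

On the algorithmic side, piecewise linear approximation reduces
separable problems to sequences of linear problems. The method
of~\cite{HS90} is polynomial when the subdeterminants of $A$ are
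polynomially bounded, and~\cite{C16} gives a polynomial descent method
without this restriction. The closest result on oracle complexity
is~\cite{DJLPY22}. It minimizes a sum of Lipschitz convex terms, whose
numbers of variables add up to $m$, with $O(m\ln(m/\delta))$ adaptively
chosen subgradients of single terms. That bound concerns the total
number of evaluations, and does not arrange them into few evaluations of
the full gradient. Minimizing a model that is accurate up to a
rescaling of the step is the idea of iterative
refinement~\cite{AKPS19,JLLS24}, which our upper bound also uses.

\emph{Statement of contributions:} We consider deterministic methods for
smooth separable convex problems with known linear equality constraints,
and count only queries to the objective. Our main contribution is a
lower bound showing that, in sufficiently high dimension, separability
does not help. The rate $1/k^2$ is then optimal and, for condition
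numbers above an absolute constant, so is the exponent of the
accelerated linear rate, both up to constant factors. This holds even if
the method sees all the derivatives of every term. The construction
needs dimension $k^{O(k)}$ for the rate $1/k^2$. We then show that this
cannot be avoided, by giving a method that uses eight gradients and one
linear program per iteration after an initial scan. Together, the
results show that the number of queries needed for relative accuracy
$\delta$ is of order
\begin{align}\label{eq:Psi}
  \Psi(n,\delta)=\min\bigg\{\frac1{\sqrt\delta},\;
  \frac{\ln(n/\delta)}{\ln\big(2+\frac{\ln n}{\ln(1/\delta)}\big)}\bigg\}
\end{align}
for every $n\ge2$ and every $\delta$ below an absolute constant. The
lower bound places no sparsity restriction on $A$ and no bound on third
derivatives. We make no attempt to optimize constants.

\section{Preliminaries}\label{sec:prelim}

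This section states the known results that we use.\footnote{We write
  $\|\cdot\|$ for the Euclidean norm and its induced matrix norm,
  $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $1$- and $\infty$-norms,
  $e_i$ for the $i$th coordinate vector, and $\circ$ for the entrywise
  product. An isometry is a matrix $P$ with $P^\top P=I$. Two functions
  have the same germ at a point if they agree on a neighborhood of it.
  Iterates carry superscripts. The constants in $O$, $\Omega$, and
  $\Theta$ are absolute.}

\emph{Acceleration on the Exact Penalty Function:} Let $f$ be convex and
twice continuously differentiable with $\nabla^2f\preceq LI$, and let
$A$ have full row rank. The algorithm of~\cite{SC21} is Nesterov's
method applied to
\begin{align*}
  f^\epsilon(x)&=f(x)-\nabla f(x)^\top A^\top(AA^\top)^{-1}(Ax-b)\\
  &\quad+\tfrac1\epsilon\|Ax-b\|^2 .
\end{align*}
From a feasible point $x^0$, it coincides with Nesterov's method for the
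restriction of $f$ to the feasible set~\cite[Sec.~IV-B]{SC21}. With
stepsize $1/L$, it therefore satisfies~\cite{N83},
\cite[Thm.~4.4]{BT09}
\begin{align}\label{eq:nesterov}
  f(x^k)-f(x^*)\le\frac{2L\|x^0-x^*\|^2}{(k+1)^2}
\end{align}
for every constrained minimizer $x^*$. If $\nabla^2f\succeq sI$ with
$s>0$, the variant with constant momentum converges at the rate
$\exp(-k\sqrt{s/L})$.

\emph{Orthogonal Dilations:} A square matrix $W$ with $\|W\|\le1$ is a
block of the orthogonal matrix~\cite{H50}
\begin{align}\label{eq:dilation}
  U=\begin{bmatrix}W&(I-WW^\top)^{1/2}\\
    (I-W^\top W)^{1/2}&-W^\top\end{bmatrix}.
\end{align}

\emph{Almost Euclidean Subspaces:} On the unit sphere of $\real^N$, the
function $\|x\|_1/\sqrt N$ is $1$-Lipschitz and has mean at least
$\sqrt{2/\pi}>0.79$. Milman's form of Dvoretzky's theorem then gives the
following.

\begin{proposition}\longthmtitle{Subspaces of spread
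    vectors~\cite{FLM77}}\label{prop:flm}
  There is an integer $C_0\ge1$ such that, whenever $N\ge C_0D$, some
  isometry $T:\real^D\to\real^N$ satisfies
  $\|Tv\|_1\ge0.79\sqrt N\|v\|$ for all $v$.
\end{proposition}

\section{Problem Statement}\label{sec:problem}

We study the problem
\begin{equation}\label{eq:problem}
  \begin{aligned}
    &\min_{x\in\real^n}&&f(x)=\sum_{i=1}^nf_i(x_i)\\
    &\;\;\text{s.t.}&&Ax=b,
  \end{aligned}
\end{equation}
where $A\in\real^{p\times n}$ has full row rank, $1\le p<n$, and each
$f_i:\real\to\real$ is twice continuously differentiable with
$0\le f_i''\le L$. A feasible point $x^0$ is given, and some minimizer
$x^*$ satisfies $\|x^0-x^*\|\le R$. We write $f^*=f(x^*)$.

A \emph{method} knows $A$, $b$, $x^0$, $L$, and $R$, and learns about
$f$ through queries. A \emph{query} is any point $y\in\real^n$, feasible
or not. Its answer is the germ of $f_i$ at $y_i$, for every $i$. The
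method chooses each query as a function of the previous answers, and
finally returns a feasible point $\hat x$. All methods in this paper are
deterministic.

Let $K(n,\delta)$ be the least $k$ for which some method with $k$
queries guarantees
\begin{align*}
  f(\hat x)-f^*\le\delta LR^2
\end{align*}
on every instance in dimension $n$. By scaling, this number does not
depend on $L$ or $R$. Our goal is to determine it.

\begin{remark}\longthmtitle{Strength of the oracle}
  One query determines the value and all existing derivatives of $f$ at
  $y$, and hence $\nabla f^\epsilon(y)$. The model thus includes the
  algorithm of~\cite{SC21}, so that $K(n,\delta)\le\sqrt{2/\delta}$
  by~\eqref{eq:nesterov}. It also includes Newton-type methods. Our
  upper bounds use only $\nabla f(y)$, so the results hold for every
  oracle between these two extremes. \oprocend
\end{remark}

\section{Lower Bound on the Number of Queries}\label{sec:lower}

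We first explain why the usual hard instances are of no use here.

\begin{example}\longthmtitle{Separable quadratics are easy}\label{ex:quad}
  The classical lower bound~\cite{N18} uses a multiple of
  \begin{align*}
    \frac12\Big(u_1^2+\sum_{i=1}^{m-1}(u_i-u_{i+1})^2+u_m^2\Big)-u_1 .
  \end{align*}
  Introducing the differences as new variables puts this function in
  the form~\eqref{eq:problem}, but moves the coupling into the known
  matrix $A$. In fact, every separable quadratic is determined by one
  query, or by two gradients, and can then be minimized exactly.
  \oprocend
\end{example}

A hard instance must therefore have terms that behave differently at the
minimizer and at the queries. Our terms will be quadratic except on one
window of magnitudes. The variables are arranged in stages, and the
terms of each stage determine which windows matter in the next one. As
in pointer chasing~\cite{NW93}, a method uncovers one stage per query.
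The difficulty is to pass from one stage to the next while losing only a
fraction $O(\sqrt{s/L})$ of the signal, although earlier queries have
already fixed the behavior of a constant fraction of the terms on the
relevant window.

Throughout this section, we let
\begin{align*}
  \theta=10^{-6},\qquad C_2=19/\theta^2,\qquad\Lambda_0=2C_2,
\end{align*}
and we fix a real number $\Lambda\ge\Lambda_0$, which plays the role of
$\sqrt{L/s}$. We also set $\rho=1-4/\Lambda$.

\subsection{Fixed-Point Equations as Separable Problems}

Call $\phi:\real\to\real$ \emph{admissible} if it is $C^\infty$ and
$|\phi'|\le(\Lambda-1)/(\Lambda+1)$. In that case
$a\mapsto(a+\phi(a))/2$ is a diffeomorphism of $\real$, and we define
$F_\phi\in C^\infty(\real)$ by
\begin{align}\label{eq:F}
  F_\phi\Big(\frac{a+\phi(a)}2\Big)
  =\frac{a^2+2a\phi(a)-\phi(a)^2}8-\frac12\int_0^a\!\phi .
\end{align}
Differentiation shows that, at the point $(a+\phi(a))/2$,
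\begin{align}\label{eq:Fder}
  F_\phi'=\frac{a-\phi(a)}2,\quad
  F_\phi''=\frac{1-\phi'(a)}{1+\phi'(a)}\in[\Lambda^{-1},\Lambda].
\end{align}
This is Minty's parametrization of a monotone graph~\cite{M62}. Note
that $\phi\equiv0$ gives $F_\phi(x)=x^2/2$.

Given $W\in\real^{\nu\times\nu}$ with $\|W\|\le1$, take $U$
from~\eqref{eq:dilation}. Given admissible $\phi_1,\dots,\phi_\nu$, set
$\phi_i\equiv0$ for $\nu<i\le2\nu$. In the variables
$x=(x^+,x^-)\in\real^{2\nu}\times\real^{2\nu}$, consider the instance
\begin{equation}\label{eq:instance}
  \begin{aligned}
    f(x)&=\sum_{i=1}^{2\nu}\big(F_{\phi_i}(x_i^+)+F_{-\phi_i}(x_i^-)\big),\\
    A&=\tfrac12\begin{bmatrix}I-U&I+U\end{bmatrix},\quad b=0,\quad x^0=0 .
  \end{aligned}
\end{equation}
Since $U$ is orthogonal, $AA^\top=I$.

\begin{lemma}\longthmtitle{Encoding of a fixed point}\label{le:encode}
  Suppose that $a,q\in\real^\nu$ satisfy
  \begin{align}\label{eq:fixed}
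    a=Wq,\qquad q_i=\phi_i(a_i)\quad\text{for all }i\le\nu.
  \end{align}
  Let $\TT\subseteq\until\nu$ be a set of indices with $\phi_i\equiv0$.
  Then the minimizer of~\eqref{eq:instance} has norm $\|q\|$, and every
  feasible $x$ satisfies
  $f(x)-f^*\ge\frac12\|x^+_\TT-a_\TT/2\|^2$.
\end{lemma}
\begin{IEEEproof}
  Let $\tilde q=(q,0)$ and $\tilde a=U\tilde q$. The first block of
  $\tilde a$ is $a$, so $\tilde q_i=\phi_i(\tilde a_i)$ for all
  $i\le2\nu$. Put $x^*=\frac12(\tilde a+\tilde q,\tilde a-\tilde q)$.
  Then $2Ax^*=\tilde a-U\tilde q=0$ and, by~\eqref{eq:Fder},
  \begin{align*}
    \nabla f(x^*)=\tfrac12(\tilde a-\tilde q,\tilde a+\tilde q)
    =A^\top\tilde a .
  \end{align*}
  Hence $x^*$ is the minimizer, and
  $\|x^*\|^2=\frac12(\|\tilde a\|^2+\|\tilde q\|^2)=\|q\|^2$. For
  feasible $x$, the gap equals
  $f(x)-f(x^*)-\nabla f(x^*)^\top(x-x^*)$. This is a sum of nonnegative
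  terms, one per variable. For $i\in\TT$, the term of $x_i^+$ is
  $\frac12(x_i^+-a_i/2)^2$.
\end{IEEEproof}

We call $\bar\phi(a)=\rho a$ the \emph{default} map. A query
$y=(y^+,y^-)$ leaves two \emph{marks} on the index $i$, namely the
numbers
\begin{align*}
  2|y_i^+|/(1+\rho)\quad\text{and}\quad2|y_i^-|/(1-\rho).
\end{align*}
We say that $\phi_i$ is \emph{consistent} with the query if $F_{\phi_i}$
and $F_{\bar\phi}$ have the same germ at $y_i^+$, and $F_{-\phi_i}$ and
$F_{-\bar\phi}$ have the same germ at $y_i^-$.

\begin{lemma}\longthmtitle{Undetectable modification}\label{le:bump}
  Let $\alpha\ne0$ and $\sigma\in[-1,1]$. There is an admissible
  $\phi_i$ with $\phi_i(\alpha)=\sigma\rho\alpha$ that is consistent
  with every query whose marks on $i$ lie outside
  $[\,|\alpha|/(8\Lambda),\,8\Lambda|\alpha|\,]$.
\end{lemma}
\begin{IEEEproof}
  Let $\eta=1/\Lambda$. Consider the compactly supported piecewise
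  linear function with vertices
  \begin{gather*}
    (\eta/4,0),\quad(1-\eta/4,1),\quad(2,1),\\
    (2+2\Lambda,-1),\quad(3+2\Lambda,-1),\quad(4+2\Lambda,0).
  \end{gather*}
  Its integral is zero and its slopes lie in $[-\eta,1+\eta]$. Convolve
  it with a smooth probability density supported in $[-\eta/8,\eta/8]$.
  The result $\psi$ retains both properties, has $\psi(1)=1$, and is
  supported in $[1/(8\Lambda),8\Lambda]$. Set
  \begin{align*}
    \phi_i(a)=\rho a-\rho(1-\sigma)\alpha\,\psi(a/\alpha).
  \end{align*}
  Then $\phi_i(\alpha)=\sigma\rho\alpha$ and
  $|\phi_i'|\le\rho(1+2\eta)\le1-2/\Lambda$, so $\phi_i$ is admissible.
  On the open set where $|a|$ is outside the stated interval, we have
  both $\phi_i(a)=\bar\phi(a)$ and $\int_0^a\phi_i=\int_0^a\bar\phi$.
  Consistency follows from~\eqref{eq:F}, applied to $\pm\phi_i$ near
  $a=2y_i^\pm/(1\pm\rho)$.
\end{IEEEproof}

\subsection{A Network that Routes a Signal around the Queries}

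Lemma~\ref{le:bump} allows us to multiply unmarked entries of a signal
by numbers in $[-1,1]$. The next result uses this freedom to send a
fixed fraction of any signal in any desired direction, while almost
preserving the total norm.

\begin{lemma}\longthmtitle{Steering with frozen entries}\label{le:steer}
  Let $D\ge d\ge1$, and let $N\ge\max\{2C_0D,16\Lambda d\}$ be even.
  There are isometries $P:\real^D\to\real^N$ and $Q:\real^d\to\real^N$
  with $Q^\top P=0$ and the following property. For all unit vectors
  $v\in\real^D$, $z\in\real^d$ and every $E\subseteq\until N$ with
  $|E|\le N/30$, some $\sigma\in[-1,1]^N$ satisfies
  \begin{enumerate}[(a)]
  \item if $\sigma_i\ne1$, then $i\notin E$ and
    $0.01\le\sqrt N|(Pv)_i|\le4$;
  \item $Q^\top(\sigma\circ Pv)=\theta z$;
  \item $\|\sigma\circ Pv\|^2\ge1-1/\Lambda$.
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  Take $T:\real^D\to\real^{N/2}$ and $T':\real^d\to\real^{N/2}$ from
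  Proposition~\ref{prop:flm}, and define
  \begin{align*}
    Pv=(Tv,Tv)/\sqrt2,\qquad Qw=(T'w,-T'w)/\sqrt2 .
  \end{align*}
  These are isometries with $Q^\top P=0$. Let $\Sigma$ be the box of all
  $\sigma\in[-1,1]^N$ satisfying (a). We claim that the compact convex
  set $Z=\{Q^\top(\sigma\circ Pv)\mid\sigma\in\Sigma\}$ contains the
  ball of radius $\theta$ about the origin.

  Fix a unit vector $w\in\real^d$. Let $\xi=\sqrt{N/2}\,Tv$ and
  $\xi'=\sqrt{N/2}\,T'w$. The entries of either vector have mean square
  $1$ and mean absolute value at least $0.79$. By the Cauchy--Schwarz
  inequality, a fraction at least $0.78^2>0.6$ of them have absolute
  value at least $0.01$. A fraction at most $1/16$ have absolute value
  above $4$. Hence
  \begin{align*}
    0.01\le|\xi_j|\le4\quad\text{and}\quad|\xi_j'|\ge0.01
  \end{align*}
  hold for a fraction at least $0.2-1/16>2/15$ of the indices
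  $j\le N/2$. For each such $j$, one $i\in\{j,j+N/2\}$ has
  $(Pv)_i(Qw)_i\le-10^{-4}/N$. At least $N/15-N/30=N/30$ of these $i$
  are outside $E$. Set $\sigma_i=-1$ for them and $\sigma_i=1$
  elsewhere. Then $\sigma\in\Sigma$ and, since $Q^\top P=0$,
  \begin{align*}
    w^\top Q^\top(\sigma\circ Pv)\ge2\cdot\frac N{30}\cdot
    \frac{10^{-4}}N>\theta .
  \end{align*}
  As $w$ is arbitrary, the claim follows by separation.

  The polytope of all $\sigma\in\Sigma$ satisfying (b) is therefore
  nonempty. It is cut from a box by $d$ equations, so any of its
  vertices has at most $d$ entries in $(-1,1)$. For a vertex, (a) gives
  $\|\sigma\circ Pv\|^2\ge1-16d/N$, which implies (c).
\end{IEEEproof}

We now construct $W$ for a given number of queries $k\ge1$. Let
\begin{gather*}
  B=\lceil4\theta^{-2}\ln\Lambda\rceil,\quad
  \Gamma=\lceil2^{B+16}\Lambda^2\rceil,\quad m=480k,\\
  M=2\Gamma^{2m},\quad d=MB,\quad
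  N_\ell=(4C_0)^\ell\lceil16\Lambda\rceil d .
\end{gather*}
For $\ell\in\until B$, Lemma~\ref{le:steer} applies with
$D=d+N_{\ell-1}\le2N_{\ell-1}$ and $N=N_\ell$. Denote the resulting
isometries by $P_\ell$ and $Q_\ell$.

The index set consists of one \emph{source}, $k+1$ \emph{stages}, and a
\emph{terminal set} $\TT$ of $d^2$ indices. A stage consists of $M$
\emph{chains}. A chain is a sequence of $B$ \emph{cells}, and the cell
at depth $\ell$ consists of $N_\ell$ indices. We label the cells of each
stage by $c\in\until d$. Since $2^B$, $(4C_0)^B$, and $\Gamma$ are all
$\Lambda^{O(1)}$, the number of indices satisfies
\begin{align}\label{eq:size}
  \nu\le1+(k+1)dN_B+d^2=\Lambda^{O(k)} .
\end{align}

Let $q\in\real^\nu$, and write $q_{t,c}$ for its block on cell $c$ of
stage $t$. If this cell has depth $\ell$, we associate with it four
vectors that depend linearly on $q$.
\begin{itemize}
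\item Its \emph{output} is $o_{t,c}=Q_\ell^\top q_{t,c}\in\real^d$.
\item Its \emph{residual} is $(I-Q_\ell Q_\ell^\top)q_{t,c}$.
\item For $t\ge2$, its \emph{feed} is
  $((o_{t-1,c'})_c)_{c'=1}^d\in\real^d$. In stage $1$, the feed of the
  first cell of the first chain is $e_1$ times the source entry of $q$,
  and all other feeds are zero.
\item Its \emph{input} $v_{t,c}\in\real^d\times\real^{N_{\ell-1}}$
  consists of its feed and the residual of the preceding cell in the
  chain. The latter is taken to be zero if $\ell=1$.
\end{itemize}
The matrix of feeds of a stage is thus the transpose of the matrix of
outputs of the previous one, a wiring borrowed from Szegedy's quantum
walk~\cite{S04}. Define $Wq$ to be zero at the source and
\begin{align*}
  (Wq)_{t,c}=P_\ell v_{t,c},\qquad(Wq)_\TT=(o_{k+1,c})_{c=1}^d .
\end{align*}
The squared norms of the output and the residual of a cell add up to
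$\|q_{t,c}\|^2$. The source entry, each output entry, and each residual
are used at most once. Therefore $\|W\|\le1$.

We take $\phi_i\equiv1$ at the source and $\phi_i\equiv0$ on $\TT$. For
any choice of the remaining maps,~\eqref{eq:fixed} has a unique
solution, which is computed stage by stage and along each chain. From
now on, feeds, inputs, outputs, and residuals refer to this solution.
The feeds of stage $t$ depend only on the maps of earlier stages. Their
total norm is $\zeta_t$, where
\begin{align*}
  \zeta_1=1,\qquad\zeta_{t+1}^2=\sum\nolimits_c\|o_{t,c}\|^2
  \quad(1\le t\le k+1).
\end{align*}

Given a set of queries, call a cell of depth $\ell$ \emph{clean at
  amplitude} $\gamma>0$ if at most $N_\ell/30$ of its indices have a
mark in
\begin{align*}
  I_\ell(\gamma)=\frac{\gamma}{\sqrt{N_\ell}}
  \Big[\frac{2^{-B}}{800\Lambda},\,32\Lambda\Big].
\end{align*}
Call a stage \emph{ready} for these queries if each of its chains either
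has only zero feeds or satisfies both of the following conditions.
\begin{enumerate}[(R1)]
\item Exactly one cell has a nonzero feed. Numbering the cells from that
  one to the end of the chain as $1,\dots,H$, we have $H\ge B/2$.
\item For every $u\le H$, at least $u/2$ of the cells $1,\dots,u$ are
  clean at amplitude $\gamma$, where $\gamma$ is the norm of that feed.
\end{enumerate}

\begin{lemma}\longthmtitle{Crossing a ready stage}\label{le:cross}
  Suppose that the maps of the stages before $t$ are fixed and that
  stage $t$ is ready for a set of queries. Let $z\in\real^d$ be a unit
  vector. Then stage $t$ has admissible maps, consistent with these
  queries, for which $o_{t,c}=\lambda_cz$ with $\lambda_c\ge0$ for all
  $c$, and
  \begin{subequations}\label{eq:cross}
    \begin{gather}
      (1-C_2/\Lambda)\zeta_t^2\le\zeta_{t+1}^2\le\rho^2\zeta_t^2,
      \label{eq:cross-a}\\
      \sum\nolimits_c\|q_{t,c}\|^2\le2\zeta_t^2/\theta^2 .
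      \label{eq:cross-b}
    \end{gather}
  \end{subequations}
\end{lemma}
\begin{IEEEproof}
  Use the default map in chains with only zero feeds, and in the cells
  that precede the fed cell of any other chain. There $a=q=0$. Now fix a
  chain as in (R1) and treat its cells $u=1,\dots,H$ in order. Let $v_u$
  be the input of cell $u$ and $q_u$ its block of $q$. Put
  $\gamma_u=\|v_u\|$, so that $\gamma_1=\gamma$. For $u<H$, the residual
  of cell $u$ has norm $\gamma_{u+1}$. We define $\gamma_{H+1}$ in the
  same way.

  If cell $u$ is not clean, use the default map on it. Then
  $q_u=\rho P_\ell v_u$ and the output is zero, so $\lambda_u=0$.

  If cell $u$ is clean, let $E$ be the set of its indices with a mark in
  $I_\ell(\gamma)$. Take $\sigma$ from Lemma~\ref{le:steer} for
  $v_u/\gamma_u$, $z$, and $E$. Where $\sigma_i\ne1$, take $\phi_i$ from
  Lemma~\ref{le:bump} for $\alpha=(P_\ell v_u)_i$ and $\sigma_i$.
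  Elsewhere use the default map. Then $q_u=\rho\,\sigma\circ P_\ell v_u$
  and the output is $\lambda_uz$, with $\lambda_u=\rho\theta\gamma_u$.

  In both cases, $\gamma_{u+1}^2=\|q_u\|^2-\lambda_u^2$ and
  \begin{align}\label{eq:loss}
    (1-9/\Lambda)\gamma_u^2\le\|q_u\|^2\le\rho^2\gamma_u^2 .
  \end{align}
  It follows that $\gamma_u/2\le\gamma_{u+1}\le\gamma_u$, and hence
  $2^{-B}\gamma\le\gamma_u\le\gamma$ throughout. By
  Lemma~\ref{le:steer}(a), every modified index is outside $E$, and its
  interval $[|\alpha|/(8\Lambda),8\Lambda|\alpha|]$ is contained in
  $I_\ell(\gamma)$. This proves consistency.

  At a clean cell, $\gamma_{u+1}^2\le(1-\theta^2)\gamma_u^2$. Thus (R2)
  gives $\gamma_{u+1}^2\le(1-\theta^2)^{u/2}\gamma^2$. Using $H\ge B/2$,
  we obtain
  \begin{align}\label{eq:geometric}
    \sum_{u=1}^H\gamma_u^2\le\frac{2\gamma^2}{\theta^2},\qquad
    \gamma_{H+1}^2\le e^{-\theta^2B/4}\gamma^2\le\frac{\gamma^2}\Lambda .
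  \end{align}
  Finally, telescoping yields
  \begin{align*}
    \gamma^2-\sum_{u=1}^H\lambda_u^2
    =\gamma_{H+1}^2+\sum_{u=1}^H(\gamma_u^2-\|q_u\|^2).
  \end{align*}
  By~\eqref{eq:loss} and~\eqref{eq:geometric}, the right-hand side is at
  most $(1+18/\theta^2)\gamma^2/\Lambda\le C_2\gamma^2/\Lambda$. Its
  terms are nonnegative, and the one with $u=1$ is at least
  $(1-\rho^2)\gamma^2$. Summing over the chains
  gives~\eqref{eq:cross-a}. Likewise,~\eqref{eq:cross-b} follows
  from~\eqref{eq:loss} and~\eqref{eq:geometric}.
\end{IEEEproof}

The direction $z$ determines over how many chains the signal spreads in
the next stage, and hence its amplitude in each of them. We use it to
select an amplitude that the queries have mostly missed.

\begin{lemma}\longthmtitle{Making the next stage ready}\label{le:target}
  In the setting of Lemma~\ref{le:cross}, let $t\le k$ and let $Y$ be
  any set of at most $k$ queries. Then $z$ can be chosen so that the
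  resulting stage $t+1$ is ready for $Y$.
\end{lemma}
\begin{IEEEproof}
  For $j\in\until m$, let $J_{\ell,j}$ be the union of the intervals
  $I_\ell(\gamma)$ over $\gamma\in\Gamma^{-j}[\zeta_t/2,\zeta_t]$. This
  is an interval whose endpoints have ratio
  $51200\cdot2^B\Lambda^2<\Gamma$. For fixed $\ell$, these $m$ intervals
  are therefore disjoint. Call a cell of depth $\ell$ in stage $t+1$
  \emph{$j$-dirty} if more than $N_\ell/30$ of its indices have a mark
  from $Y$ in $J_{\ell,j}$.

  The cell carries at most $2kN_\ell$ marks, so it is $j$-dirty for at
  most $60k=m/8$ values of $j$. Hence we can fix $j$ for which at most
  $d/8$ cells are $j$-dirty. At least $M/2\ge\Gamma^{2j}$ chains then
  have at most $B/4$ such cells. Select $\Gamma^{2j}$ of these chains.

  In a selected chain, let $S_\ell$ be the number of cells of depth at
  most $\ell$ that are not $j$-dirty, minus the number that are. Then
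  $S_0=0$ and $S_B\ge B/2$. Let $\ell_0$ minimize $S_\ell$ over
  $0\le\ell\le B$. We have $B-\ell_0\ge S_B-S_{\ell_0}\ge B/2$.
  Moreover, $S_{\ell_0+u}\ge S_{\ell_0}$, so at least half of the cells
  at depths $\ell_0+1,\dots,\ell_0+u$ are not $j$-dirty, for each
  $u\le B-\ell_0$. Call the cell at depth $\ell_0+1$ the entry cell of
  the chain.

  Let $z_c=\Gamma^{-j}$ at the $\Gamma^{2j}$ entry cells and $z_c=0$
  elsewhere. This is a unit vector. After applying
  Lemma~\ref{le:cross}, the feed of cell $c$ in stage $t+1$ is
  $(\lambda_{c'}z_c)_{c'}$, which has norm $z_c\zeta_{t+1}$.
  By~\eqref{eq:cross-a} and $\Lambda\ge2C_2$, we have
  $\zeta_{t+1}\in[\zeta_t/2,\zeta_t]$. Thus every cell that is not
  $j$-dirty is clean at amplitude $\Gamma^{-j}\zeta_{t+1}$, and (R1) and
  (R2) hold.
\end{IEEEproof}

\subsection{Optimality of the Accelerated Rates in High Dimension}

We combine the lemmas into a resisting oracle in the sense
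of~\cite{NY83}.

\begin{theorem}\longthmtitle{Lower bound for separable
    objectives}\label{th:lower}
  There are absolute constants $c_1,C_1>0$ with the following property.
  Let $k\ge1$, $\Lambda\ge\Lambda_0$, and $n\ge\Lambda^{C_1k}$. There is
  a matrix $A$ with $AA^\top=I$ such that, for all $L,R>0$ and every
  deterministic method with $k$ queries, some instance
  of~\eqref{eq:problem} with this matrix, $b=0$, and $x^0=0$ satisfies
  \begin{align}\label{eq:lower}
    f(\hat x)-f^*\ge c_1\frac{LR^2}{\Lambda^2}
    \exp\Big(-\frac{C_1k}\Lambda\Big).
  \end{align}
  The terms of this instance are $C^\infty$, with
  $L/\Lambda^2\le f_i''\le L$.
\end{theorem}
\begin{IEEEproof}
  By scaling, we may assume $L=\Lambda$ and $R^2=\Lambda/\theta^2$. We
  use~\eqref{eq:instance} with the matrix $W$ constructed above.
  By~\eqref{eq:size}, $4\nu\le n$ if $C_1$ is large enough. Any further
  variables get the cost $x_i^2/2$ and zero columns in $A$.

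  We maintain the following invariant before query $t$: the maps of
  stages $1,\dots,t-1$ are fixed, and stage $t$ is ready for the first
  $t-1$ queries. For $t=1$ there are no marks, so the invariant holds.
  On receiving query $t\le k$, choose $z$ by Lemma~\ref{le:target}, with
  $Y$ the first $t$ queries. Fix the maps of stage $t$ by
  Lemma~\ref{le:cross}, consistently with the first $t-1$ queries. Then
  answer query $t$ using the fixed maps in stages $1,\dots,t$ and the
  default map in later stages. This restores the invariant.

  After $k$ queries, stage $k+1$ is ready for all of them. Complete the
  instance in two ways, by applying Lemma~\ref{le:cross} with $z=e_1$
  and with $z=-e_1$. Both completions agree with every answer given.
  Indeed, stage $t$ was answered with its final maps from query $t$ on,
  and these maps are consistent with the earlier queries. The method
  therefore returns the same $\hat x$ on both.

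  For either completion, Lemma~\ref{le:encode} and~\eqref{eq:cross} give
  \begin{align*}
    \|x^*\|^2=\|q\|^2\le1+\frac2{\theta^2(1-\rho^2)}
    \le1+\frac\Lambda{2\theta^2}\le R^2 .
  \end{align*}
  The bounds on $f_i''$ follow from~\eqref{eq:Fder}. The two terminal
  vectors have the form $a_\TT=(\lambda_ce_1)_c$ and
  $a_\TT'=(-\lambda_c'e_1)_c$, with $\lambda_c,\lambda_c'\ge0$.
  By~\eqref{eq:cross-a} and $C_2/\Lambda\le1/2$,
  \begin{align*}
    \|a_\TT-a_\TT'\|^2\ge(1-C_2/\Lambda)^{k+1}
    \ge\tfrac12e^{-2C_2k/\Lambda}.
  \end{align*}
  The vector $\hat x^+_\TT$ is at distance at least
  $\|a_\TT-a_\TT'\|/4$ from $a_\TT/2$ or from $a_\TT'/2$. For the
  corresponding completion, Lemma~\ref{le:encode} gives
  $f(\hat x)-f^*\ge e^{-2C_2k/\Lambda}/64$. Since
  $LR^2/\Lambda^2=\theta^{-2}$, this proves~\eqref{eq:lower} with
  $c_1=\theta^2/64$ and any sufficiently large $C_1\ge2C_2$.
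\end{IEEEproof}

With $s=L/\Lambda^2$, the right-hand side of~\eqref{eq:lower} is
$c_1sR^2\exp(-C_1k\sqrt{s/L})$. Hence, for $L/s\ge\Lambda_0^2$, no
dimension-free guarantee for separable objectives can improve the
exponent $k\sqrt{s/L}$ of~\cite{SC21} by more than a constant factor.
The choice $\Lambda=\Lambda_0k$ gives an error $\Omega(LR^2/k^2)$, which
matches~\eqref{eq:nesterov}.

\begin{remark}\longthmtitle{Infeasible outputs}
  The guarantees in~\cite{SC21} are stated for $f^\epsilon$. If
  $AA^\top=I$, $b=0$, and $0<\epsilon\le2/L$, then smoothness gives
  $f(x-A^\top Ax)\le f^\epsilon(x)$ for all $x$. Since $x-A^\top Ax$ is
  feasible, the bound~\eqref{eq:lower} also holds for
  $f^\epsilon(\hat x)-f^*$ when the output may be infeasible. \oprocend
\end{remark}

\section{Tightness of the Lower Bound}\label{sec:upper}

The dimension in Theorem~\ref{th:lower} is far larger than in the
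classical bounds. We show here that this is necessary, and then
determine $K(n,\delta)$. The notation for the network is no longer in
use.

\subsection{A Method that Scans All Magnitudes}

The hard instances suggest sampling each $f_i'$ on a geometric grid
around the current iterate. Rebuilding the grid at every iteration would
cost too much. We instead refresh each level of the grid according to
the distance traveled, on the schedule of a binary counter.

Fix an even integer $G\ge4$ and let
$\BB=\{x\mid\|x-x^0\|_\infty\le R\}$. The \emph{levels} are the numbers
$RG^{-j}$, for integers $j\ge0$. Each coordinate keeps a radius $h_i^t$
and a counter $\omega_i^t$, with $h_i^0=R/\sqrt n$ and $\omega_i^0=0$.
A level $\ell$ is \emph{active} for coordinate $i$ at time $t$ if
$\ell\ge h_i^t/(6G)$. To \emph{refresh} it is to sample $f_i'$ at the
two points $x_i^t\pm4\ell$. At time $0$, we sample $f_i'$ at
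$x_i^0\pm R$ and refresh all active levels. Samples are never discarded.

For $u>0$, let $g_i^t(u)$ be the value of $f_i'$ at the smallest sample
point that is at least $x_i^t+u$. For $u<0$, use the largest sample
point that is at most $x_i^t+u$. Whenever $|x_i^t+v-x_i^0|\le R$, put
\begin{align}\label{eq:model}
  m_i^t(v)=\int_0^vg_i^t(u)\,du\;\ge\;f_i(x_i^t+v)-f_i(x_i^t).
\end{align}
This model is convex and piecewise linear. The iteration is
\begin{subequations}\label{eq:method}
  \begin{align}
    v^t&\in\operatorname*{argmin}_{Av=0,\;x^t+v\in\BB}\;
    \sum\nolimits_im_i^t(v_i),\label{eq:lp}\\
    x^{t+1}&=x^t+v^t/2,\\
    h_i^{t+1}&=\max\{|v_i^t|,h_i^t\}/4,\\
    \omega_i^{t+1}&=\omega_i^t+2h_i^{t+1}.
  \end{align}
\end{subequations}
At time $t+1$, coordinate $i$ refreshes every active level that has an
odd multiple in $(\omega_i^t,\omega_i^{t+1}]$. Step~\eqref{eq:lp} is a
linear program. The iterates are feasible, while the queries need not
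be.

\begin{lemma}\longthmtitle{Cost and quality of the grid}\label{le:grid}
  Time $0$ takes at most $10+\log_Gn$ gradient evaluations, and each
  later time takes at most $8$. If a level $\ell$ is active for $i$ at
  time $t$, then on each side of $x_i^t$ there is a sample point at a
  distance in $[2\ell,6\ell]$.
\end{lemma}
\begin{IEEEproof}
  One gradient evaluation provides one sample for every coordinate, so
  we fix $i$ and drop it from the notation. At time $0$, at most
  $1+\log_G(6G\sqrt n)\le4+\frac12\log_Gn$ levels are active, which
  gives the first count.

  Let $t\ge1$. At most three levels lie in $[h^t/(6G),2h^t]$, because
  $12G<G^3$. All multiples of levels larger than $2h^t$ are multiples of
  the smallest such level, so at most one of these numbers lies in
  $(\omega^{t-1},\omega^t]$. As $G$ is even, that number is an odd
  multiple of at most one level. Hence at most four levels are
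  refreshed.

  For the last claim, let $\tau\le t$ be the latest time at which
  $(\omega^{\tau-1},\omega^\tau]$ contains an odd multiple of $\ell$,
  with $\tau=0$ if there is none. Then $\omega^t-\omega^\tau<2\ell$. If
  $\tau<t$, this implies $h^\tau\le4h^{\tau+1}<4\ell$, so $\ell$ was
  active at time $\tau$. If $\tau=t$, it is active by assumption. In
  both cases it was refreshed at time $\tau$. Each step of the iterate
  is at most the increment of the counter, so $|x^t-x^\tau|<2\ell$. The
  points $x^\tau\pm4\ell$ are therefore as required.
\end{IEEEproof}

\begin{proposition}\longthmtitle{Trade-off between scanning and
    convergence}\label{prop:upper}
  For every instance of~\eqref{eq:problem} and every even $G\ge4$, the
  method~\eqref{eq:method} computes $x^t$ with at most $10+\log_Gn+8t$
  gradient evaluations, and
  \begin{align*}
    f(x^t)-f^*\le\tfrac76LR^2\exp\big(-t/(18G)\big).
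  \end{align*}
\end{proposition}
\begin{IEEEproof}
  The count follows from Lemma~\ref{le:grid}. Let $\Delta_t=f(x^t)-f^*$
  and $E_t=\sum_i\varepsilon_i^t$, where
  \begin{align*}
    \varepsilon_i^t=h_i^t\big(f_i'(x_i^t+h_i^t)-f_i'(x_i^t-h_i^t)\big).
  \end{align*}

  We first bound the progress of one step. For $0<u\le x_i^0+R-x_i^t$
  and $\bar u=\max\{u,h_i^t\}$, we claim that
  \begin{align}\label{eq:slope}
    g_i^t\big(u/(3G)\big)\le f_i'(x_i^t+\bar u).
  \end{align}
  It suffices to find a sample point in
  $[x_i^t+u/(3G),x_i^t+\bar u]$. If $x_i^t+\bar u\ge x_i^0+R$, take
  $x_i^0+R$. Otherwise $\bar u\le2R$, and the largest level
  $\ell\le\bar u/6$ satisfies $\ell>\bar u/(6G)$. This level is active,
  and Lemma~\ref{le:grid} provides the point. The symmetric statement
  holds for $u<0$. Integrating over $u$ from $0$ to $x_i^*-x_i^t$ gives
  \begin{align*}
    m_i^t\Big(\frac{x_i^*-x_i^t}{3G}\Big)
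    \le\frac{f_i(x_i^*)-f_i(x_i^t)+\varepsilon_i^t}{3G}.
  \end{align*}
  Both $0$ and $(x^*-x^t)/(3G)$ are feasible in~\eqref{eq:lp}.
  By~\eqref{eq:model} and convexity, $f(x^t+v^t)\le f(x^t)$ and
  \begin{align}\label{eq:progress}
    \Delta_t-\Delta_{t+1}\ge(\Delta_t-E_t)/(6G).
  \end{align}

  Next we bound $E_{t+1}$. If $|v_i^t|\le h_i^t$, then
  $h_i^{t+1}=h_i^t/4$, and the interval of that radius about $x_i^{t+1}$
  lies in $[x_i^t-h_i^t,x_i^t+h_i^t]$. Hence
  $\varepsilon_i^{t+1}\le\varepsilon_i^t/4$. Otherwise
  $h_i^{t+1}=|v_i^t|/4$, and the monotonicity of $f_i'$ gives
  \begin{align*}
    \varepsilon_i^{t+1}
    &\le\int_0^{|v_i^t|/2}\!\big(f_i'(x_i^{t+1}+u)-f_i'(x_i^{t+1}-u)\big)du\\
    &=f_i(x_i^t)+f_i(x_i^t+v_i^t)-2f_i(x_i^{t+1}).
  \end{align*}
  The last expression is nonnegative for every $i$. Summing and using
  $f(x^t+v^t)\le f(x^t)$, we get
  $E_{t+1}\le E_t/4+2(\Delta_t-\Delta_{t+1})$. Together
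  with~\eqref{eq:progress}, this yields
  \begin{align*}
    3\Delta_{t+1}+E_{t+1}
    &\le3\Delta_t+\frac{E_t}4-\frac{\Delta_t-E_t}{6G}\\
    &\le\Big(1-\frac1{18G}\Big)(3\Delta_t+E_t).
  \end{align*}
  Finally, $E_0\le2L\sum_i(h_i^0)^2=2LR^2$. Also $\Delta_0\le LR^2/2$,
  because $\nabla f(x^*)$ is orthogonal to $x^0-x^*$. The result
  follows.
\end{IEEEproof}

\begin{corollary}\longthmtitle{Dimension at which Nesterov's rate
    becomes optimal}\label{co:threshold}
  There are absolute constants $c,C>0$ such that, for all $k\ge72$,
  \begin{enumerate}[(i)]
  \item if $n\ge k^{Ck}$, every deterministic method with $k$ queries
    has error at least $cLR^2/k^2$ on some instance
    of~\eqref{eq:problem};
  \item if $n\le k^{k/4}$, some deterministic method with $k$ gradient
    evaluations has error at most $\frac76LR^2e^{-c\sqrt k}$ on every
    instance of~\eqref{eq:problem}.
  \end{enumerate}
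\end{corollary}
\begin{IEEEproof}
  For (i), apply Theorem~\ref{th:lower} with $\Lambda=\Lambda_0k$. For
  (ii), apply Proposition~\ref{prop:upper} with
  $G=2\lceil\sqrt k\rceil\le3\sqrt k$. Then $\log_Gn\le k/2$, which
  leaves room for $\lfloor(k/2-10)/8\rfloor\ge k/32$ iterations.
\end{IEEEproof}

\subsection{Query Complexity in Every Dimension}

For small $n$ we need the classical bisection bound~\cite{NY83}. We
include a proof that covers our oracle.

\begin{lemma}\longthmtitle{Bisection bound}\label{le:bisect}
  There is an absolute constant $\beta\in(0,1)$ such that, for all
  $n\ge2$, $K(n,\delta)\le k$ implies $\delta\ge\beta^{2k+2}/6$.
\end{lemma}
\begin{IEEEproof}
  Take $A=e_n^\top$, $b=0$, $x^0=0$, and $f_i=0$ for $i\ge2$. Let
  $\chi\in C^\infty(\real)$ be supported in $[-1/2,1/2]$, with
  $\chi(u)=u$ for $|u|\le1/4$. Choose $\beta\in(0,1/12]$ with
  $2\beta|\chi''|\le1/2$. Start from $f_1(u)=u^2/2$ and $z_0=0$.

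  After $j$ queries, we maintain that $f_1(u)-(u-z_j)^2/2$ is constant
  on $I_j=[z_j-\beta^j,z_j+\beta^j]$, and that no query has had its
  first coordinate in $I_j$. The two choices
  $z_{j+1}=z_j\pm2\beta^{j+1}$ give disjoint intervals
  $I_{j+1}\subset I_j$. Pick one that misses the next query, subtract
  $\pm2\beta^{2j+1}\chi((u-z_j)/\beta^j)$ from $f_1$, and answer. This
  preserves the invariant, the earlier answers, and the bounds
  $1/2\le f_1''\le3/2$.

  Treat the output as query $k+1$. The minimizer $z_{k+1}\in[-1,1]$ of
  $f_1$ is then at distance at least $\beta^{k+1}$ from $\hat x_1$. The
  error is thus at least $\beta^{2k+2}/4$, with $L=3/2$ and $R=1$.
\end{IEEEproof}

\begin{theorem}\longthmtitle{Deterministic query
    complexity}\label{th:main}
  There is an absolute constant $\delta_0>0$ such that
  $K(n,\delta)=\Theta(\Psi(n,\delta))$ uniformly over all $n\ge2$ and
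  $\delta\in(0,\delta_0]$, where $\Psi$ is given by~\eqref{eq:Psi}.
\end{theorem}
\begin{IEEEproof}
  Let $\lambda=\ln(1/\delta)$ and $u=(\ln n)/\lambda$. The second entry
  in~\eqref{eq:Psi} is $\lambda(1+u)/\ln(2+u)$.

  For the upper bound,~\eqref{eq:nesterov} gives
  $K(n,\delta)\le\sqrt{2/\delta}$. Proposition~\ref{prop:upper} with
  $G=2\lceil\sqrt{2+u}\,\rceil$ gives
  \begin{align*}
    K(n,\delta)=O\Big(\frac{\lambda u}{\ln(2+u)}+\lambda\sqrt{2+u}\Big).
  \end{align*}
  This suffices, since $\sqrt{2+u}=O((1+u)/\ln(2+u))$.

  For the lower bound, let $k=K(n,\delta)$ and $w=k/\lambda$. If
  $\delta_0$ is small enough, Lemma~\ref{le:bisect} gives $k\ge1$ and
  $w=\Omega(1)$. By Theorem~\ref{th:lower}, every $\Lambda\ge\Lambda_0$
  satisfies
  \begin{align}\label{eq:alternative}
    u<C_1w\ln\Lambda\quad\text{or}\quad
    \delta\ge c_1\Lambda^{-2}e^{-C_1k/\Lambda}.
  \end{align}
  We claim that $u=O(w\ln(2+w))$ or $k=\Omega(\delta^{-1/2})$.

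  First take $\Lambda=\Lambda_0+2C_1w$. The first alternative
  in~\eqref{eq:alternative} proves the claim. The second gives
  $\delta\ge c_1\Lambda^{-2}\sqrt\delta$, that is,
  $\Lambda\ge\sqrt{c_1}\,\delta^{-1/4}$. For $\delta_0$ small enough,
  this forces $w\ge\lambda$ and hence $k\le w^2$. In that case,
  apply~\eqref{eq:alternative} again with $\Lambda=\Lambda_0k$. We obtain
  $u<C_1w\ln(\Lambda_0w^2)$ or $\delta=\Omega(k^{-2})$, and the claim is
  proved.

  It remains to treat the case $u=O(w\ln(2+w))$. If $w\le u$, this gives
  $w=\Omega(u/\ln(2+u))$, and the same bound is immediate if $w>u$.
  Combined with $w=\Omega(1)$, it yields
  $k=\lambda w=\Omega(\lambda(1+u)/\ln(2+u))$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

We have determined, up to constants and for all sufficiently small
relative accuracies, the deterministic query complexity of smooth
separable convex minimization under known linear equality constraints.
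The rates that~\cite{SC21} obtains from a feasible point cannot be
improved on this class by any guarantee that is independent of the
dimension. The rate $1/k^2$, however, becomes optimal only in dimension
$k^{\Theta(k)}$, whereas dimension $O(k)$ suffices for nonseparable
objectives and a first-order oracle. In lower dimension, a method that
solves one linear program per iteration needs far fewer queries. Our
lower bound does not cover randomized methods, sparse constraint
matrices, or objectives with a prescribed bound on their third
derivatives. We leave these cases open, together with the question of
whether a distributed method can attain the same number of queries with
little communication.

\end{document}
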